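\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{The Gaussian Correlation Inequality\\ by Doubling and Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Gaussian correlation inequality for
symmetric convex sets, together with its cases of equality. A pair of
sets which attains the best constant still attains it after dilation
by $\sqrt2$, and this forces the constant to be one. Induction on the
dimension shows that a best constant below one would be attained.
Beyond textbook analysis, the proof uses only Pr\'ekopa's theorem on
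marginals of log-concave functions.
\end{abstract}

\noindent\textbf{\small AMS(2020) Subject Classification: Primary
60E15; Secondary 60G15, 52A40}

\tableofcontents

\section{Introduction}

\subsection{\normalsize the theorem and its earlier proofs}

Write
\[
d\mu_n(x)=(2\pi)^{-n/2}e^{-|x|^2/2}\,dx
\]
for the standard Gaussian measure on $\R^n$. This paper gives a short
proof that symmetric convex sets are never negatively correlated under
$\mu_n$, and determines when they are independent.

Let $\C_n$ be the family of convex sets $A\subseteq\R^n$ with $A=-A$.
Such a set is \emph{degenerate} when $\mu_n(A)=0$, and $\overline A$
is its closure. Sets $A$ and $B$ are \emph{unlinked} if, in suitable
orthonormal coordinates,
\[
A=\widetilde A\times\R^k,\qquad B=\R^{n-k}\times\widetilde B
\]
with $1\le k\le n-1$, or if one of them is $\R^n$.

\begin{theorem}\label{main}
Let $n\ge1$ and $A,B\in\C_n$. Then
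\begin{equation}\label{gci}
\mu_n(A\cap B)\ge\mu_n(A)\mu_n(B).
\end{equation}
Equality holds exactly when $A$ or $B$ is degenerate, or $\overline A$
and $\overline B$ are unlinked.
\end{theorem}

This is the main statement of Guan's preprint \cite{Guan}, which
approaches it by estimates along the Ornstein--Uhlenbeck semigroup. We
keep the terminology of that paper and use none of its results.

Khatri \cite{Kha} and \v{S}id\'ak \cite{Sid} proved (\ref{gci}) when
one set is a slab, Pitt \cite{Pitt} when $n=2$, and Harg\'e \cite{Har}
when one set is an ellipsoid; see also \cite{SSZ}. The general
inequality is credited to Royen \cite{Roy}; see the exposition of
Lata{\l}a and Matlak \cite{LM}. His proof reduces to boxes,
differentiates a Laplace transform, expands in principal minors, and
identifies the terms through multivariate gamma densities.

Milman \cite{Mil} gave a second proof, based on the inverse
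Brascamp--Lieb inequality of Nakamura and Tsuji \cite{NT1}. These two
authors then extended (\ref{gci}) to convex sets with Gaussian
barycenter zero and characterized equality \cite{NT2}; see also
\cite{MNT}. Recently Courtade \cite{Cou} obtained the inequality from
coupled F\"ollmer processes and a matrix inequality. Al-Ghattas and
Gamarnik \cite{AG} obtained stronger inequalities, with their equality
cases, from the first and second variations of a penalized functional.
Thus Theorem \ref{main} is known, and our contribution is its proof.

\subsection{\normalsize outline of the proof of Theorem \ref{main}}

Let $(X,Y)$ be a centered Gaussian vector with a density on
$\R^n\times\R^m$. Let $c\le1$ be the largest constant such that
\[
\Prob(X\in A,\,Y\in B)\ge c\,\Prob(X\in A)\,\Prob(Y\in B),
\qquad A\in\C_n,\ B\in\C_m .
\]
We show that $c=1$, and then let $Y$ tend to $X$.

\emph{Doubling.}\ \ Rotating two independent copies of $(X,Y)$ by
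$45^\circ$ writes the square of the left side as an average of the same
probability over the pairs $(A_x,B_y)$, where
$A_x=(\sqrt2A-x)\cap(\sqrt2A+x)$. If $(A,B)$ attains $c$, then so do
these pairs.

\emph{Dilation.}\ \ The central pair $(A_0,B_0)$ is
$(\sqrt2A,\sqrt2B)$. Repeated dilation leads to $(\R^n,\R^m)$. Hence
$c=1$ as soon as $c$ is attained by non-degenerate sets.

\emph{Thin sets.}\ \ If $A$ or $B$ lies in a slab of half-width
$\delta$, the inequality in one dimension less gives the constant
$1-O(\delta)$ for that pair. So if $c<1$, the sets of a minimizing
sequence eventually contain a fixed ball, and $c$ is attained.

\emph{Equality.}\ \ Doubling carries equality in (\ref{gci}) over to
the level sets of $x\mapsto\mu_n(A_x)$. These shrink to the largest
subspace contained in $\overline A$, which forces $\overline B$ to
contain the orthogonal complement of that subspace.

\subsection{\normalsize plan of the paper, sources of the ideas and notation}

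Section 2 treats doubling and dilation, Section 3 treats thin sets, and
Section 4 proves both conclusions of Theorem \ref{main}.

The closest earlier argument is that of Nakamura and Tsuji \cite{NT1}
and Milman \cite{Mil}. Lemma \ref{doubling} is their self-convolution
inequality, which is modeled on an inequality of Ball, written for
sets. Rotating two copies of an extremizer goes back at least to Lieb
\cite{Lieb}, and the same rotation was applied to the correlation
problem in \cite{SSZ}. Minimization over convex sets containing a fixed
ball appears in \cite{AG}, where the ball is produced by a penalty. The
use of the maximum at the origin in Section 3 is the classical device
behind the inequalities of Anderson \cite{And}, Khatri and \v{S}id\'ak.

The steps that we have not found elsewhere are the dilation, the
induction which excludes thin sets, and the level set argument for
equality. The proof in \cite{NT1,Mil} follows the self-convolution of a
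minimizer, and we follow its central section. As a result we need no
regularized class of functions, no central limit theorem and no
determinant inequality. We do not recover Royen's monotonicity in the
correlation, or the extensions to non-symmetric sets.

A function $u$ is \emph{symmetric} if $u(-x)=u(x)$, and $I_A$ is the
indicator of $A$. We allow dimension zero, with $\mu_0$ the unit mass.
We often use that the boundary of a convex set is Lebesgue null. The
one result that we quote is the following.

\medskip
\noindent\textbf{Pr\'ekopa's theorem} \cite{Pre}. \emph{If
$w:\R^k\times\R^l\to[0,\infty)$ is log-concave and
$u(x)=\int w(x,y)\,dy$ is finite for every $x$, then $u$ is
log-concave.}
\medskip

If $w$ is symmetric, then so is $u$. Every symmetric log-concave $u$
satisfies
\begin{equation}\label{max}
u(x)=\sqrt{u(x)u(-x)}\le u(0).
\end{equation}

\section{Doubling and dilation}

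\subsection{\normalsize the doubling inequality}

A \emph{Gaussian pair} is a jointly Gaussian vector $(X,Y)$ in
$\R^n\times\R^m$ with marginal laws $\mu_n$ and $\mu_m$. It is
\emph{regular} if it has a density. Fix a Gaussian pair, regular or
not, and put
\[
\psi(u,v)=\E\,u(X)v(Y),\qquad \psi(A,B)=\psi(I_A,I_B),\qquad
c=\inf\frac{\psi(A,B)}{\mu_n(A)\mu_m(B)} .
\]
The infimum is over non-degenerate $A\in\C_n$ and $B\in\C_m$, and
$0\le c\le1$. The bound $\psi(A,B)\ge c\,\mu_n(A)\mu_m(B)$ holds
trivially for degenerate sets too. Applying it to $\{u>s\}$ and
$\{v>t\}$ and integrating over $s,t>0$ gives
\begin{equation}\label{layer}
\psi(u,v)\ge c\int u\,d\mu_n\int v\,d\mu_m
\qquad\text{for symmetric log-concave }u,v.
\end{equation}

For $A\in\C_n$ and $x\in\R^n$ define
\[
A_x=\{z:\ z+x\in\sqrt2A,\ z-x\in\sqrt2A\},\qquad F_A(x)=\mu_n(A_x).
\]
Then $A_x\in\C_n$ and $A_0=\sqrt2A$. The set $\{(x,z):z\in A_x\}$ is
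symmetric and convex, so $F_A$ is symmetric and log-concave by
Pr\'ekopa's theorem. If $x\to x_0$, then $I_{A_x}\to I_{A_{x_0}}$
almost everywhere, since $\partial A$ is null. By dominated
convergence, $F_A$ and $(x,y)\mapsto\psi(A_x,B_y)$ are continuous.

\begin{lemma}\label{doubling}
For $A\in\C_n$ and $B\in\C_m$ we have $\int F_A\,d\mu_n=\mu_n(A)^2$,
$\int F_B\,d\mu_m=\mu_m(B)^2$ and
\begin{equation}\label{chain}
\psi(A,B)^2=\E\,\psi(A_X,B_Y)\ \ge\ c\,\E\,F_A(X)F_B(Y)\ \ge\
c^2\mu_n(A)^2\mu_m(B)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $(X^*,Y^*)$ be an independent copy of $(X,Y)$. The vectors
$(X^*+X,Y^*+Y)/\sqrt2$ and $(X^*-X,Y^*-Y)/\sqrt2$ are again independent
copies of $(X,Y)$. Both lie in $A\times B$ exactly when $X^*\in A_X$
and $Y^*\in B_Y$. Conditioning on $(X,Y)$ gives the equality in
(\ref{chain}). Its special cases $B=\R^m$ and $A=\R^n$ give the two
integrals. The first inequality is the definition of $c$, applied to
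each $(A_x,B_y)$. The second is (\ref{layer}).
\end{proof}

\subsection{\normalsize dilation of an extremal pair}

\begin{lemma}\label{dilation}
If $\psi(A,B)=c\,\mu_n(A)\mu_m(B)$ for some non-degenerate $A\in\C_n$
and $B\in\C_m$, then $c=1$.
\end{lemma}

\begin{proof}
The two ends of (\ref{chain}) agree. Hence the continuous nonnegative
function
\[
(x,y)\mapsto\psi(A_x,B_y)-c\,\mu_n(A_x)\mu_m(B_y)
\]
has mean zero under the law of $(X,Y)$. The origin is in the support of
this law, so the function vanishes there. This says that
$(\sqrt2A,\sqrt2B)$ also satisfies the hypothesis. By iteration,
\[
\psi(2^{j/2}A,2^{j/2}B)=c\,\mu_n(2^{j/2}A)\,\mu_m(2^{j/2}B),
\qquad j\ge1 .
\]
A non-degenerate symmetric convex set is a neighborhood of the origin.
So these sets increase to $\R^n$ and $\R^m$, and in the limit $1=c$.
\end{proof}

\section{Sets contained in a thin slab}

Call a set \emph{$\delta$-thin} if it lies in
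$\{x:|\langle x,e\rangle|\le\delta\}$ for some unit vector $e$. A
symmetric convex set which is not $\delta$-thin contains the ball
$\{|x|\le\delta\}$. Indeed, a hyperplane separating the set from a
point of this ball would give such a slab.

\begin{lemma}\label{thin}
Let $(X,Y)$ be a regular Gaussian pair in $\R^n\times\R^m$, with
$n,m\ge1$. Assume that $c=1$ for all regular pairs of total dimension
$n+m-1$. Then there is $L>0$, depending only on the law of $(X,Y)$,
such that
\[
\psi(A,B)\ge(1-L\delta)\,\mu_n(A)\mu_m(B)
\]
whenever $\delta>0$, $A\in\C_n$, $B\in\C_m$, and $A$ or $B$ is
$\delta$-thin.
\end{lemma}

\begin{proof}
The roles of $X$ and $Y$ can be exchanged, so it suffices to treat
$A\subseteq\{x:|\langle x,e\rangle|\le\delta\}$. Write $Y=TX+Z$, where
$T$ is a matrix and $Z$ is a centered Gaussian vector independent of
$X$. The covariance of $Z$ is $\mathrm{Id}-TT^{\top}\le\mathrm{Id}$,
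and $\|T\|\le1$. By regularity $Z$ has a density $p$. The function
\[
h(x)=\Prob(Y\in B\mid X=x)=\int_B p(y-Tx)\,dy
\]
is symmetric and log-concave by Pr\'ekopa's theorem.

Let $q$ be the density of $2Y$. Since $|\nabla p(z)|$ is at most a
constant times $|z|e^{-|z|^2/2}$, we have $|\nabla p|\le Lq$ with $L$
depending only on $p$. Pr\'ekopa's theorem and (\ref{max}) now give
\begin{equation}\label{lip}
|\nabla h(x)|\le L\int_Bq(y-Tx)\,dy\le L\int_Bq(y)\,dy
=L\mu_m(\tfrac12B)\le L\mu_m(B).
\end{equation}
Write $X=\xi e+X'$ with $\xi=\langle X,e\rangle$, so that $\xi$ and
$X'$ are independent. On the event $X\in A$ we have $|X-X'|\le\delta$.
Hence, by (\ref{lip}),
\begin{equation}\label{flatten}
\psi(A,B)=\E\,I_A(X)h(X)\ge\E\,I_A(X)h(X')-L\delta\,\mu_n(A)\mu_m(B).
\end{equation}

By Pr\'ekopa's theorem, the functions
\[
u(x')=\Prob(\xi e+x'\in A)\quad(x'\in e^\perp),\qquad
g(t)=\E\,u(X')h(te+X')\quad(t\in\R)
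\]
are symmetric and log-concave. Therefore, by (\ref{max}),
\[
\E\,I_A(X)h(X')=g(0)\ge\E\,g(\xi)=\E\,u(X')h(X)=\E\,u(X')I_B(Y).
\]
The pair $(X',Y)$ in $e^\perp\times\R^m$ is regular, of total dimension
$n+m-1$. By the assumption and (\ref{layer}), the last expectation is
at least $\E\,u(X')\cdot\mu_m(B)=\mu_n(A)\mu_m(B)$. Inserting this in
(\ref{flatten}) proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{\normalsize the inequality}

\begin{proposition}\label{regular}
Every regular Gaussian pair has $c=1$.
\end{proposition}

\begin{proof}
We use induction on $n+m$. The claim is trivial if $n=0$ or $m=0$. Let
$n,m\ge1$ and suppose that $c<1$. Take $L$ from Lemma \ref{thin} and
$\delta>0$ with $1-L\delta>c$. Choose non-degenerate pairs
$(A^{(j)},B^{(j)})$ whose ratios in the definition of $c$ tend to $c$
and are less than $1-L\delta$. By Lemma \ref{thin} none of these sets
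is $\delta$-thin, so each contains the centered ball of radius
$\delta$.

The seminorms $N_j(x)=\inf\{t>0:x\in tA^{(j)}\}$ are therefore
$\delta^{-1}$-Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence
converges pointwise to a seminorm $N$. The set $A=\{N\le1\}\in\C_n$ is
non-degenerate, and along the subsequence $I_{A^{(j)}}\to I_A$ outside
the null set $\{N=1\}$. A further subsequence gives a limit $B$ of the
sets $B^{(j)}$ in the same way. By dominated convergence,
$\psi(A,B)=c\,\mu_n(A)\mu_m(B)$. Lemma \ref{dilation} gives $c=1$, a
contradiction.
\end{proof}

\begin{proof}[\bf Proof of the first conclusion of Theorem \ref{main}]
Let $X$ and $X^*$ be independent with law $\mu_n$, and put
$Y_\lambda=\lambda X+\sqrt{1-\lambda^2}\,X^*$ for $0\le\lambda<1$. The
pair $(X,Y_\lambda)$ is regular, so Proposition \ref{regular} gives
\[
\E\,I_A(X)I_B(Y_\lambda)\ge\mu_n(A)\mu_n(B).
\]
As $\lambda\uparrow1$, $I_B(Y_\lambda)\to I_B(X)$ almost surely, since
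$\partial B$ is null. This proves (\ref{gci}).
\end{proof}

\subsection{\normalsize the cases of equality}

For a nonempty closed $A\in\C_n$, let $V(A)=\{v:\R v\subseteq A\}$.
This is a subspace by convexity. Moreover $A+V(A)=A$, because $x+v$ is
the limit of $(1-\varepsilon)x+\varepsilon(v/\varepsilon)$ as
$\varepsilon\downarrow0$.

\begin{lemma}\label{shape}
Let $A\in\C_n$ be closed and non-degenerate, and let $x\notin V(A)$.
Then
\begin{itemize}
\item[\rm(i)] $F_A(x)<F_A(0)$;
\item[\rm(ii)] for each $y\in\R^n$, $F_A(tx+y)=0$ for all large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $K=\sqrt2A$. If $z\pm w\in K$, then $z,w\in K$ by convexity and
symmetry. Thus $A_w\subseteq K$ for every $w$, and $F_A$ vanishes
outside $K$.

If (i) fails, the closed set $A_x$ has full measure in $K$. It then
contains the interior of $K$, and so equals $K$. Hence
$K\pm x\subseteq K$. By iteration $K$ contains all integer multiples of
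$x$, so $x\in V(A)$, a contradiction.

If (ii) fails, then $tx+y\in K$ for arbitrarily large $t$. Given
$r\in\R$, multiply by $r/t$ and let $t\to\infty$ along these values.
This gives $rx\in K$, so again $x\in V(A)$.
\end{proof}

\begin{proof}[\bf Proof of the second conclusion of Theorem \ref{main}]
Taking closures changes none of the measures in (\ref{gci}), so let $A$
and $B$ be closed. If one of them is degenerate, both sides vanish. If
they are unlinked, equality follows from Fubini's theorem.

Conversely, suppose that equality holds and that both sets are
non-degenerate. The pair $(X,X)$ has $c=1$ by (\ref{gci}), and for this
pair the two ends of (\ref{chain}) agree. Hence
\[
\int F_AF_B\,d\mu_n=\int F_A\,d\mu_n\int F_B\,d\mu_n .
\]
On the other hand, (\ref{layer}) gives
\begin{equation}\label{level}
\int_{\{F_A\ge s\}}F_B\,d\mu_n\ge\mu_n(F_A\ge s)\int F_B\,d\mu_n,
\qquad 0<s<F_A(0).
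\end{equation}
The two sides of (\ref{level}) have the same integral in $s$, so they
are equal for almost every $s$.

Choose orthonormal coordinates $(x,y)\in\R^{n-k}\times\R^k$ in which
$V(A)=\{0\}\times\R^k$. If $k=n$, then $A=\R^n$ and we are done, so let
$k<n$. We have $A=\widetilde A\times\R^k$, and therefore
$\{F_A\ge s\}=D_s\times\R^k$ for a closed convex neighborhood $D_s$ of
the origin in $\R^{n-k}$. By Lemma \ref{shape}(i), the sets $D_s$
decrease to $\{0\}$ as $s\uparrow F_A(0)$. Their diameters tend to
zero: for each $r>0$ the nested compact sets $D_s\cap\{|x|=r\}$ are
eventually empty, and $D_s$ is convex.

The function
\[
H(x)=\int F_B(x,y)\,d\mu_k(y),\qquad x\in\R^{n-k},
\]
is continuous, symmetric and log-concave. Equality in (\ref{level})
says that its $\mu_{n-k}$-average over $D_s$ is $\int H\,d\mu_{n-k}$.
Letting $s\uparrow F_A(0)$ through values for which this holds, we get
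\[
H(0)=\int H\,d\mu_{n-k}=\mu_n(B)^2>0 .
\]
Since $H\le H(0)$ by (\ref{max}), $H$ is a positive constant.

If some $(x,0)$ were outside $V(B)$, then Lemma \ref{shape}(ii) for $B$
and dominated convergence would give $H(tx)\to0$ as $t\to\infty$.
Hence $\R^{n-k}\times\{0\}\subseteq V(B)$. This means that $B=\R^n$ if
$k=0$, and that $B=\R^{n-k}\times\widetilde B$ otherwise. In both cases
$A$ and $B$ are unlinked.
\end{proof}

\end{document}
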